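# Tracking the Best Scalar Quantizer from One Source Letter per Block

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of György, Linder, and Lugosi that an efficient zero-delay code can compete with the best scalar quantizer allowed to change $m$ times. As in their work, the source is an individual sequence in $[0,1]$ of known length $n$, the distortion is a nondecreasing Lipschitz function of the absolute error, and performance is averaged over the encoder's randomization. The encoder learns from a single random letter of each block. This removes the pre-quantization of the source, the histograms, and the alignment of switching times with blocks, together with the terms they add to the distortion and the running time. For a fixed rate and distortion measure and known $1\le m\le n/2$, a variant attains redundancy $O((m/n)^{1/3}\log^{2/3}(n/m))$ in $O(n)$ arithmetic operations.

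**Index Terms**—Individual sequences, lossy source coding, scalar quantization, tracking the best expert, zero-delay coding.

## I. INTRODUCTION

Zero-delay lossy coding of individual sequences was introduced by Linder and Lugosi [2]. Weissman and Merhav [3] dispensed with common randomization by cutting the source into blocks and announcing a randomly chosen code at the start of each. For scalar quantizers, György, Linder, and Lugosi [4] showed how to make this choice efficiently. In [1] they extended the result to reference quantizers that change up to $m$ times. Our subject is their main result on scalar quantization, [1, Theorem 5], which bounds both the distortion redundancy and the running time.

The shortest earlier proof we know is that of [1], with its analysis of the fixed-share predictor [5] replaced by the brief one found in [6]–[8]. Even then, four steps remain:

1. The switching times of the reference code are reconciled with the block boundaries.
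2. The source is pre-quantized, and both the algorithm and the reference code are compared on the two versions of the source.
3. The edge weights of a layered graph are computed from the histogram of each block.
4. A second predictor, suited to graphs, is constructed and proved equivalent to the first.

We avoid the first three steps with one change: *the predictor sees only one uniformly chosen letter from each block*. That letter gives an unbiased estimate of the block's average distortion. The estimate has the same range as the average, and the regret bound depends only on the range, so nothing is lost. Moreover, the reference code restricted to the sampled instants still has at most $m$ switches, and a single letter needs no histogram. The fourth step is replaced by the observation that the update preserves sums of products. The resulting bound and running time are smaller than those of [1].

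We keep the block headers of [3], the fixed-share update, and the dynamic programming of [4], [9], and we prove what we need of each. Estimating losses from random samples is also an old idea; see [2], [10], [11]. Our contribution is its use to eliminate steps 1–3. The only result quoted without proof is Hoeffding's lemma.

Section II bounds the fixed-share update, Section III reduces coding to prediction, and Section IV shows how to draw a codebook. The theorem is deduced in Section V. Section VI, which is not needed for that proof, gives a linear-time scheme with the same redundancy rate. Such a scheme was asked for in [1, Section VII]. We do not treat the multiresolution and multiple description extensions of [1].

## II. TRACKING THE BEST EXPERT

A *switch* of a sequence $f_1,f_2,\dots$ is an index $t$ with $f_{t+1}\ne f_t$. Fix integers $0\le m<T$ and a number $0<\alpha<1$, and put

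$$
\Gamma(k)=\ln\frac{k^{m+1}}{\alpha^m(1-\alpha)^{T-m-1}} .
$$

Let $u_1,\dots,u_T$ be positive functions on a set $F$ of $k$ elements. Starting from the uniform distribution $p_1$ on $F$, the fixed-share update is

$$
p_{t+1}(f)=(1-\alpha)\frac{p_t(f)u_t(f)}{Z_t}+\frac{\alpha}{k},
\qquad Z_t=\sum_{f\in F}p_t(f)u_t(f). \tag{1}
$$

The following telescoping argument is standard [6]–[8].

**Lemma 1:** If $f_1,\dots,f_T\in F$ has at most $m$ switches, then

$$
\sum_{t=1}^T\ln\frac{u_t(f_t)}{Z_t}\le\Gamma(k).
$$

*Proof:* In terms of the probability distributions $q_t=p_tu_t/Z_t$,

$$
\prod_{t=1}^T\frac{u_t(f_t)}{Z_t}
=\frac{q_T(f_T)}{p_1(f_1)}\prod_{t=1}^{T-1}\frac{q_t(f_t)}{p_{t+1}(f_{t+1})}.
$$

The leading fraction is at most $k$. By (1), each other fraction is at most $k/\alpha$, and it is also at most $1/(1-\alpha)$ if $t$ is not a switch. Use the first estimate at $m$ indices that include all the switches, and the second at the remaining $T-m-1$. ∎

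## III. CODING FROM ONE LETTER PER BLOCK

### A. Problem Formulation

Let $x^n=(x_1,\dots,x_n)\in[0,1]^n$ be a fixed sequence. In a zero-delay scheme of rate $\log M$, the encoder sends one of $M$ symbols at time $i$, as a function of $x_1,\dots,x_i$ and its private randomization. The decoder computes $\hat x_i\in[0,1]$ from the first $i$ symbols. Let $\rho:[0,1]\to[0,1]$ be nondecreasing and Lipschitz with constant $c_\rho$. The expected normalized distortion is

$$
\hat D_n(x^n)=\frac1n\,\mathbb E\sum_{i=1}^n\rho(|x_i-\hat x_i|).
$$

Since nearest neighbor encoding is optimal, we identify an $M$-level quantizer with its codebook $Q\subset[0,1]$, where $1\le|Q|\le M$, and write $d(x,Q)=\min_{y\in Q}\rho(|x-y|)$. The reference distortion is

$$
D^*_{m,n}(x^n)=\inf\frac1n\sum_{i=1}^n d(x_i,Q_i^*),
$$

where the infimum is over codebook sequences with at most $m$ switches. The *redundancy* is $\hat D_n-D^*_{m,n}$. Running times count operations on real numbers, including integer parts, exponentials, evaluations of $\rho$, and uniform random draws.

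For integers $2\le M\le K$, let

$$
G=\Big\{\frac1{2K},\frac3{2K},\dots,\frac{2K-1}{2K}\Big\},\qquad
N=\binom KM,\qquad h=\lceil\log_M N\rceil,
$$

and let $\mathcal Q_K$ be the family of all $M$-element subsets of $G$. A member of $\mathcal Q_K$ can be named with $h$ channel symbols.

### B. The Coding Scheme

A *predictor* is a randomized rule that, for $t=1,\dots,T$, chooses $Q_t\in\mathcal Q_K$ and is then shown a point $z_t\in[0,1]$. It has *regret at most $r$* if

$$
\mathbb E\sum_{t=1}^T\big[d(z_t,Q_t)-d(z_t,P_t)\big]\le r \tag{2}
$$

for all fixed $z_1,\dots,z_T$ and all $P_1,\dots,P_T\in\mathcal Q_K$ with at most $m$ switches.

Let $n=Tl$ with $l>h$, and put $b=l-h$. Divide time into $T$ blocks of length $l$, and let $B_t$ be the set of the last $b$ instants of block $t$.

**Algorithm 1:** In block $t=1,\dots,T$:

1. Obtain $Q_t$ from the predictor and send its name in the first $h$ instants. Meanwhile the decoder outputs $1/2$.
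2. Draw $I_t$ uniformly from $B_t$, using fresh randomness.
3. For each $i\in B_t$, send the index of a point of $Q_t$ nearest to $x_i$. The decoder outputs that point.
4. Show the predictor $z_t=x_{I_t}$.

**Lemma 2:** If the predictor has regret at most $r$, then for every $x^n\in[0,1]^n$ Algorithm 1 satisfies

$$
\hat D_n(x^n)-D^*_{m,n}(x^n)\le\frac hl+\frac{br}{n}+\frac{c_\rho}{2K}.
$$

Apart from the predictor, it uses $O(n+MKT)$ operations.

*Proof:* Take any $Q_1^*,\dots,Q_n^*$ with at most $m$ switches. Round each code point to $G$, and pad each codebook to $M$ grid points, both by a fixed rule. This gives $P_1,\dots,P_n\in\mathcal Q_K$ with at most $m$ switches and

$$
d(x_i,P_i)\le d(x_i,Q_i^*)+\frac{c_\rho}{2K}.
$$

Since $I_t$ is independent of $Q_t$,

$$
\mathbb E\sum_{t=1}^T\sum_{i\in B_t}\big[d(x_i,Q_t)-d(x_i,P_i)\big]
=b\,\mathbb E\sum_{t=1}^T\big[d(x_{I_t},Q_t)-d(x_{I_t},P_{I_t})\big]\le br .
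$$

The inequality is (2), applied conditionally on $I_1,\dots,I_T$. It applies because these instants are independent of the predictor's own randomization, and the subsequence $P_{I_1},\dots,P_{I_T}$ has at most $m$ switches. The other $Th$ instants contribute at most $1$ each. Dividing by $n$ proves the bound.

A codebook occupying grid positions $0\le k_1<\dots<k_M<K$ is named by the integer $\sum_j\binom{k_j}{j}<N$. Computing this name, or inverting it greedily, takes $O(MK)$ operations with Pascal's triangle. Midpoints between grid points are multiples of $1/(2K)$, so a table of $2K$ entries, built once per block, finds a nearest code point in constant time. ∎

## IV. DRAWING A CODEBOOK

Our predictor draws $Q_t$ from the distribution $p_t$ given by (1) with

$$
F=\mathcal Q_K,\qquad u_t(Q)=e^{-\lambda d(z_t,Q)},\qquad\lambda>0. \tag{3}
$$

**Lemma 3:** Round $t$ of this predictor can be carried out in $O(MK^2t)$ operations.

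*Proof:* List a codebook $Q$ as $y_1<\dots<y_M$, and put $y_0=-\infty$ and $y_{M+1}=\infty$. A nonnegative, strictly upper triangular matrix $A$ indexed by $G\cup\{\pm\infty\}$ defines a *product function*

$$
Q\mapsto\prod_{j=0}^{M}A(y_j,y_{j+1}).
$$

Its total mass over $\mathcal Q_K$ is $A^{M+1}(-\infty,\infty)$. To draw $Q$ proportionally to it, choose $y_1,\dots,y_{M+1}$ in turn, with

$$
\mathbb P(y_{j+1}=y\mid y_0,\dots,y_j)=\frac{A(y_j,y)\,A^{M-j}(y,\infty)}{A^{M+1-j}(y_j,\infty)} .
$$

The product of these probabilities telescopes to the required value. Only the columns $A^j(\cdot,\infty)$, $j\le M+1$, are needed, and they cost $O(MK^2)$ operations.

Positive constants and positive multiples of product functions are product functions, since a scalar can be absorbed in row $-\infty$. Multiplication by $u_t$ also preserves product functions. Indeed, $z_t$ lies in exactly one gap $(y_j,y_{j+1}]$, and its nearest code point is an end of that gap. It therefore suffices to multiply every entry $A(a,a')$ with $a<z_t\le a'$, except the unused entry $A(-\infty,\infty)$, by

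$$
\exp\big(-\lambda\rho(\min\{z_t-a,\ a'-z_t\})\big).
$$

Hence, by (1), $p_t$ is a sum of $t$ product functions, and we store their matrices. To draw $Q_t$, select a summand with probability equal to its mass and draw from it. To update, multiply the summands by $u_t$, add up their new masses to obtain $Z_t$, rescale them by $(1-\alpha)/Z_t$, and append the constant $\alpha/N$. Each summand requires $O(MK^2)$ operations. ∎

## V. ONLINE SCALAR QUANTIZATION

**Theorem 1:** Let $\rho:[0,1]\to[0,1]$ be nondecreasing and $c_\rho$-Lipschitz. Let $n,l,M,K$ be positive integers such that $2\le M\le K$, $l\ge h=\lceil\log_M\binom KM\rceil$, and $l$ divides $n$. Let $m$ be an integer with $0\le m<n/l$, and let $\eta>0$ and $0<\alpha<1$. Then there is a zero-delay scheme of rate $\log M$, randomized only at the encoder, such that for every $x^n\in[0,1]^n$,

$$
\hat D_n(x^n)-D^*_{m,n}(x^n)\le
\frac hl+\frac1{\eta n}\ln\frac{\binom KM^{m+1}}{\alpha^m(1-\alpha)^{n/l-m-1}}
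+\frac{\eta(l-h)^2}{8l}+\frac{c_\rho}{2K}. \tag{4}
$$

The scheme uses $O(MK^2n^2/l^2+n)$ operations.

*Remark:* Theorem 1 contains [1, Theorem 5]. The bound there includes the header, prediction, and grid terms of (4). It also charges a term of order $ml/n$ for switches inside blocks and a further multiple of $c_\rho/K$ for pre-quantization, and its running time has an additional term for the edge weights. (The displayed formulas were missing from our copy of [1]. This comparison rests on our reconstruction of them from the accompanying derivation and from memory.)

*Proof of Theorem 1:* If $l=h$, the right side of (4) exceeds $1$ and a constant decoder suffices. Otherwise, run Algorithm 1 with $T=n/l$ and the predictor (3), taking $\lambda=\eta b$.

Hoeffding's lemma [12] states that $\ln\mathbb E e^{-\lambda X}\le-\lambda\mathbb EX+\lambda^2/8$ for every random variable $X$ with values in $[0,1]$. For fixed $z_1,\dots,z_T$, it gives $\ln Z_t\le-\lambda\,\mathbb E\,d(z_t,Q_t)+\lambda^2/8$. Thus for any $P_t\in\mathcal Q_K$,

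$$
\lambda\big[\mathbb E\,d(z_t,Q_t)-d(z_t,P_t)\big]\le\ln\frac{u_t(P_t)}{Z_t}+\frac{\lambda^2}{8}.
$$

Summing over $t$ and applying Lemma 1, we see that the regret is at most $r=\Gamma(N)/\lambda+\lambda T/8$. Since

$$
\frac{br}{n}=\frac{\Gamma(N)}{\eta n}+\frac{\eta b^2}{8l},
$$

Lemma 2 gives (4). By Lemmas 2 and 3, the running time is $O(MK^2T^2+n)$. ∎

## VI. SCALAR QUANTIZATION IN LINEAR TIME

If the constants in (4) need not be preserved, the matrices can be dropped too, and one weight per grid point is enough. We use the multiplicative update for fractional clustering of Fotakis, Piliouras, and Skoulakis [13], with a share step added. On the line the fractional problem is known to have integral optima (see, e.g., [14]), and we round by Madow's systematic sampling [15].

**Theorem 2:** Under the assumptions of Theorem 1, with $T=n/l$, there is a zero-delay scheme of rate $\log M$, randomized only at the encoder, such that for every $x^n\in[0,1]^n$,

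$$
\hat D_n(x^n)-D^*_{m,n}(x^n)\le\frac hl+2\sqrt{\frac{M\,\Gamma(K)}{T}}+\frac{c_\rho}{2K}. \tag{5}
$$

The scheme uses $O(MKn/l+n)$ operations.

*Remark:* Fix $M$ and $\rho$, let $1\le m\le n/2$, and put $\nu=n/m$. Choose

$$
K=\lceil\nu^{1/3}\rceil,\qquad l=\lceil(\nu\ln\nu)^{1/3}\rceil,\qquad T=\lfloor n/l\rfloor,\qquad\alpha=m/T .
$$

For large $\nu$, both theorems apply to the first $Tl$ letters, and the remaining letters add at most $l/n$ to the redundancy. We have $h=O(\log\nu)$ and, for $k\in\{K,N\}$,

$$
\Gamma(k)\le(m+1)\ln k+m\ln(eT/m)=O(m\log\nu).
$$

Therefore (5), and likewise (4) with the best $\eta$, gives redundancy

$$
O\big((m/n)^{1/3}\log^{2/3}(n/m)\big).
$$

For bounded $\nu$ this estimate is trivial. Since $K=O(l)$, the scheme of Theorem 2 attains it in $O(n)$ operations.

For fixed $m$, and ignoring logarithms, the linear-time rates of [1] and [16] are $n^{-1/6}$ and $n^{-1/4}$. We do not claim that $n^{-1/3}$ is optimal. Against a fixed quantizer and with more computation, György and Neu [17] obtain $n^{-1/2}$ up to logarithms.

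*Proof of Theorem 2:* Put $\lambda=\sqrt{M\Gamma(K)/T}$. We may assume that $\lambda\le1$ and $l>h$, since otherwise (5) is trivial. We run (1) on $F=G$, with $u_t$ defined below, and write $w_t=Mp_t$.

To choose $Q_t$, cut $[0,M)$ into consecutive half-open intervals of lengths $w_t(y)$, in increasing order of $y\in G$. Draw $U$ uniformly from $[0,1)$, and select the grid points whose intervals meet $\{U,U+1,\dots,U+M-1\}$. Pad the selection to $M$ points.

After $z_t$ is revealed, define

$$
S_s=\{y\in G:\rho(|z_t-y|)\le s\},\qquad
\theta_t=\min\{s\in[0,1]:w_t(S_s)\ge1\},
$$

$$
g_t(y)=\big(\theta_t-\rho(|z_t-y|)\big)_+,\qquad
u_t(y)=e^{\lambda g_t(y)},\qquad
\sigma_t=\sum_{y\in G}w_t(y)g_t(y).
$$

Scanning the grid outward from $z_t$ finds $\theta_t$, so a round costs $O(K)$ operations.

Fix $z_1,\dots,z_T$. As $\rho$ is nondecreasing, $S_s$ consists of consecutive grid points. Their intervals join into one of length $w_t(S_s)$, so $Q_t$ meets $S_s$ with probability at least $\min\{1,w_t(S_s)\}$. Consequently,

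$$
\mathbb E\,d(z_t,Q_t)=\int_0^1\mathbb P(Q_t\cap S_s=\emptyset)\,ds
\le\int_0^{\theta_t}\big(1-w_t(S_s)\big)\,ds=\theta_t-\sigma_t. \tag{6}
$$

In particular, $\sigma_t\le\theta_t\le1$. For any $P_t\in\mathcal Q_K$, considering its point nearest to $z_t$ shows that

$$
d(z_t,P_t)\ge\theta_t-\sum_{y\in P_t}g_t(y). \tag{7}
$$

Since $0\le g_t\le1$ and $e^v\le1+v+v^2$ on $[0,1]$,

$$
M\ln Z_t\le M(Z_t-1)\le(\lambda+\lambda^2)\sigma_t\le\lambda\sigma_t+\lambda^2. \tag{8}
$$

Combining (6)–(8) gives

$$
\lambda\big[\mathbb E\,d(z_t,Q_t)-d(z_t,P_t)\big]\le\sum_{y\in P_t}\ln\frac{u_t(y)}{Z_t}+\lambda^2 .
$$

If $P_1,\dots,P_T$ has at most $m$ switches, then so does the sequence of their $j$th smallest points, for each $j\le M$. Sum over $t$ and apply Lemma 1 to these $M$ sequences. The regret is then at most $M\Gamma(K)/\lambda+\lambda T=2\lambda T$, and Lemma 2 yields both (5) and the running time. ∎

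## VII. CONCLUSION

One random letter per block is enough to track the best scalar quantizer with the guarantee of [1]. The proof consists of a telescoping product, a sampling identity, and a matrix power. The same reduction, combined with systematic sampling, gives the same redundancy rate in linear time for a fixed number of levels. That construction uses nearest neighbor encoding on the line, and we have not settled the corresponding question for multiresolution and multiple description quantizers.
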